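\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\poly}{poly}

\title{Smoothed Complexity of the Homotopy Method:\\ Polynomial Cost per Solution, and Optimality for Smooth Maps}
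\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the predictor--corrector homotopy method for fixed points and variational inequalities on the $n$-dimensional Euclidean ball. The input is an arbitrary map with a Lipschitz Jacobian, perturbed by a Gaussian affine map of size $\sigma$. Attias, Dagan, Daskalakis, Yao and Zampetakis bounded the cost of reaching accuracy $\eps$ by $(C/\sigma)^{3n}+(C/\sigma)^n/\eps$.

We prove that the cost is at most $\poly(n,1/\sigma)$ times the \emph{number of solutions} of the intermediate problems of the homotopy, plus $O(\log^2(1/\eps))$. The theorem compares tail probabilities: if these problems have polynomially many solutions with high probability, then the method runs in polynomial time with high probability. No monotonicity or conditioning is assumed. The proof uses a Kakeya-type maximal inequality in the space of perturbations.

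We then show that the method is optimal at every order of smoothness. On maps with $k\ge2$ bounded derivatives it takes $(C_k/\sigma)^{n/k+O(1)}$ steps, although it reads only values and Jacobians and does not know $k$. Every randomized algorithm needs $(c_k/\sigma)^{(n-2)/k}$ queries, even if a query returns derivatives of all orders. The same bounds hold in the worst case, with $\eps$ in place of $\sigma$.
\end{abstract}

\section{Introduction}

Every continuous map from a ball to itself has a fixed point, and equilibria of games and markets are often computed by looking for one. For differentiable maps, the standard numerical tool is the homotopy method~\cite{KLY,Sma,CMY,AG}. It joins a trivial problem to the given one by a one-parameter family of problems, and traces the curve formed by their solutions. Sard's theorem shows that this curve generically leads to a solution, but it does not say how long the tracing takes.

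In the worst case, every algorithm needs exponentially many queries~\cite{HPV,Rub}. Attias, Dagan, Daskalakis, Yao and Zampetakis~\cite{ADDYZ} therefore turned to smoothed analysis~\cite{ST}. For a map with bounded first and second derivatives, perturbed by a random affine map of size $\sigma$, they bound the cost of the homotopy method by $(C/\sigma)^{3n}+(C/\sigma)^n/\eps$. They also give a cover-based search of cost $(C/\sigma)^n\log(1/\eps)$, and they deduce from~\cite{Rub} that $2^{\Omega(n)}$ value queries are necessary. Both upper bounds are exponential on every instance, so neither accounts for the many instances on which the method is fast.

\begin{question}\label{q:fast}
Which property of a problem makes the homotopy method run in polynomial time?
\end{question}

Moreover, the bound for the homotopy method is the weaker of the two, and the lower bound says nothing about the dependence on $\sigma$ or on smoothness.

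\begin{question}\label{q:opt}
What is the smoothed complexity of fixed points of smooth maps? Does following a path beat searching a cover?
\end{question}

\paragraph{This Work.} We answer both questions for the classical method, run with an adaptive step size. Our contributions are the following.
\begin{itemize}
\item \textbf{Polynomial Cost per Solution (Theorem~\ref{thm:main}).} Up to polynomial factors, the running time is at most the average number of solutions along the homotopy. This quantity involves neither the length nor the conditioning of the path.
\item \textbf{Explicit Bounds (Theorem~\ref{thm:classes}).} With $k$ bounded derivatives, the exponent of $1/\sigma$ is $n/k+O(1)$. For the maps considered in~\cite{ADDYZ}, this lowers the exponent from $3n$ (homotopy) or $n$ (cover) to $n/2+O(1)$. We also give non-monotone classes on which the method is polynomial.
\item \textbf{Lower Bound (Theorem~\ref{thm:lower}).} No algorithm has an exponent below $(n-2)/k$.
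\end{itemize}

\subsection{Main Results}

Throughout, $n\ge2$. Norms are Euclidean, or the induced operator norms, unless marked otherwise. We write $\B(x,r)$ for a closed ball, $\B=\B(0,1)$, and $J_F$ for the Jacobian of $F$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. Constants $C_k,c_k$ may depend on $k$ only.

\begin{definition}[Variational Inequality]
A point $x\in\B$ is an \emph{$\eps$-solution} for $F$ if
\[
\gap_F(x):=\max_{y\in\B}\langle F(x),y-x\rangle=\|F(x)\|-\langle F(x),x\rangle\le\eps .
\]
\end{definition}

Let $\Pi$ be the projection onto $\B$. Testing with $y=\Pi(x+F(x))$ gives
\begin{equation}\label{eq:fp}
\|\Pi(x+F(x))-x\|^2\le\gap_F(x).
\end{equation}
So fixed points of a map $G$ into $\B$ are covered by taking $F(x)=G(x)-x$.

\paragraph{Smoothed Analysis Model.} We use the Gaussian case of the affine perturbations of~\cite{ADDYZ}. Fix $0<\tau\le\sigma\le1/4$, and let $\B^+=\B(0,1+\tau)$. The informal bounds above take $\tau=\sigma$.

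\begin{assumption}\label{asm}
The map $F_0:\B^+\to\R^n$ is $C^1$, it satisfies $\|F_0\|,\|J_{F_0}\|\le L$, and $J_{F_0}$ is $L$-Lipschitz, where $L\ge1$. The input is
\[
F(x)=F_0(x)+(\tau Dx+\sigma e)/\sqrt n,
\]
where $D\in\R^{n\times n}$ and $e\in\R^n$ have independent standard Gaussian entries.
\end{assumption}

The algorithm knows $L$ and $\tau$, and an oracle call returns $F(x)$ and $J_F(x)$. It follows the solutions of $F(x)=\lambda x$ from a large value of $\lambda$ until $\lambda=0$ or $\|x\|=1$. Up to a change of parameter, this is the path of~\cite{ADDYZ}.

\begin{definition}[Solution Count]
Let $N_\lambda(F)$ be the number of $x$ in the interior of $\B^+$ with $F(x)=\lambda x$ and $\det(J_F(x)-\lambda I)\neq0$. Put
\[
\cN(F)=\int_{-\tau}^\infty\frac{N_\lambda(F)}{1+\lambda^2}\,d\lambda\ \le\ \pi\sup_{\lambda\ge-\tau}N_\lambda(F).
\]
\end{definition}

Algorithm~\ref{alg} is deterministic, and its output is always an $\eps$-solution. Let $T$ be its number of oracle calls, with $T=\infty$ if it does not stop. Each call is accompanied by at most one singular value decomposition and $O(n^3)$ operations of exact real arithmetic.

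\begin{theorem}[Polynomial Cost per Solution]\label{thm:main}
Under Assumption~\ref{asm}, let $0<p,\eps<1$ and $\Gamma=2nL/(\tau p)$. For every $N\ge1$,
\[
\Pr\bigl[T>\Gamma^{C}N+C\log^2(1/\eps)\bigr]\ \le\ p+Cn^6(\log\Gamma)^2\,\Pr[\cN(F)>N].
\]
In particular, $T\le\Gamma^C(1+\E\cN(F))+C\log^2(1/\eps)$ with probability at least $1-p$.
\end{theorem}

For example, suppose that the intermediate problems have at most polynomially many solutions, except with a sufficiently small inverse polynomial probability. Then the method is polynomial with high probability, even if rare events make $\E\cN(F)$ exponentially large.

Call $F_0$ \emph{$(k,S)$-smooth}, for $k\ge2$, if its derivative of order $k-1$ is $k!S$-Lipschitz in the operator norm of multilinear maps. Every map in Assumption~\ref{asm} is $(2,L)$-smooth.

\begin{theorem}[Explicit Bounds]\label{thm:classes}
In the setting of Theorem~\ref{thm:main}, we have $T\le\Gamma^CN+C\log^2(1/\eps)$ with probability at least $1-p$, for each of the following values of $N$.
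\begin{enumerate}
\item[(a)] $N=\bigl(Ck\,(1+(S/\sigma)^{1/k})\bigr)^n$, if $F_0$ is $(k,S)$-smooth.
\item[(b)] $N=(1+C(\rho+\tau)/\sigma)^n$, if $\rho\ge0$ and $\langle F_0(x)-F_0(y),x-y\rangle\le\rho\|x-y\|^2$ on $\B^+$.
\item[(c)] $N=(CL\sqrt n/\sigma)^d$, if $F_0$ is the sum of an arbitrary affine map and a map into a $d$-dimensional subspace.
\end{enumerate}
\end{theorem}

The algorithm is not told which case holds. Bound (b) is polynomial when $\rho+\tau=O(\sigma\log n/n)$, and (c) is polynomial for constant $d$. For an analytic map that is $(k,b^k)$-smooth for all $k$, where $b\ge1$, choosing $k=\lceil\log_2(1/\sigma)\rceil$ in (a) gives $N=(Cb\log(1/\sigma))^n$.

\begin{corollary}[Worst-Case Instances]\label{cor:worst}
Let $G:\B\to\B$ be $(k,S)$-smooth, with $G$ and $J_G$ both $L$-Lipschitz, $L\ge1$. For $0<\eps<1$, a randomized first-order algorithm finds $x$ with $\|G(x)-x\|\le\eps$ with probability at least $0.9$, in time
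\[
(nL/\eps)^{C}\bigl(Ck\,(1+(S/\eps)^{1/k})\bigr)^n .
\]
It does not need to know $k$ or $S$.
\end{corollary}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\ge1$, $n\ge3$ and $0<\tau\le\sigma\le c_k$. Consider the $C^\infty$ maps $F_0:\B(0,2)\to\R^n$ whose derivatives of orders $0,\dots,k$ have norm at most $1$, and for which $x+F_0(x)$ maps $\B$ into itself. Suppose that, for every such $F_0$, a randomized algorithm finds a $\sigma$-solution for the perturbed map $F$ with probability at least $3/4$. Then it needs
\[
(c_k/\sigma)^{(n-2)/k}
\]
queries, even if a query returns all derivatives at the queried point. The same bound holds for finding a $\sigma$-approximate fixed point of the unperturbed map $x+F_0(x)$.
\end{theorem}

Thus, for $k\ge2$, $2^{-n}\le\tau\le\sigma\le c_k$ and $2^{-2^n}\le\eps\le\sigma$, the smoothed complexity of this class is
\[
\bigl(\Theta_k(1/\sigma)\bigr)^{n/k},
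\]
and the homotopy method attains it. For smaller $\tau$, a further factor $\tau^{-O(1)}$ separates our bounds.

\begin{remark}[Linear dependence on the count]
No algorithm satisfies Theorem~\ref{thm:main} with $\Gamma^CN^{1-\eta}$ in place of $\Gamma^CN$, for any fixed $\eta>0$. Indeed, take $k=2$ and $\eps=\tau=\sigma=2^{-n}$. Lemma~\ref{lem:smooth} gives $\E\cN(F)\le2^{n^2/2+O(n)}$, while Theorem~\ref{thm:lower} requires $2^{n^2/2-O(n)}$ queries.
\end{remark}

\begin{remark}[Maps given only on $\B$]
If $F$ is available only on $\B$, as in~\cite{ADDYZ}, set $F(su)=3F((2-s)u)-2F((3-2s)u)$ for unit $u$ and $1<s\le1+\tau$. This matches values and first derivatives on the sphere, reproduces affine maps, and multiplies $L$ by a constant. So Theorem~\ref{thm:classes}(a) with $k=2$ holds with all queries in $\B$.
\end{remark}

\subsection{Proof Overview for Theorem~\ref{thm:main}}

Counting solutions controls how much $\lambda$ varies along the path. For an unperturbed map it does not control how much $x$ varies. The triangular map with $F_1=c-x_1$ and $F_{i+1}=f(x_i)-x_{i+1}$ has at most one solution for each $\lambda\ge0$. Yet $x_n$ arises from $n-1$ applications of $f$, and can oscillate exponentially often. The proof must use the matrix $D$ to rule this out. It has three steps.

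\paragraph{From steps to minors.} Let $M=J_F(x)-\lambda I$. The step size is proportional to the smallest singular value of the $n\times(n+1)$ matrix $[M\ \ {-x}]$. In the coarea formula this singular value cancels. The expected number of steps is then bounded by integrals of the minors of $M$ of orders $n-1$ and $n-2$. The expected number of solutions is the integral of $|\det M|$ against the same measure.

\paragraph{From minors to solutions.} Given a solution $x$, change the entry $D_{ij}$ and adjust $e_i$ so that $x$ remains a solution. This moves the perturbation along a line whose slope depends on $x_j$. On that line $\det M$ is affine, and its slope is proportional to a minor of order $n-1$. So the minor is bounded by an average of $|\det M|$. A second move handles order $n-2$.

\paragraph{Discarding rare instances.} To compare tail probabilities, these lines must mostly avoid the rare instances that have many solutions. The slope depends on the solution, so we need this for all slopes at once. For a general set of small measure this is false, as Nikodym sets show. However, well-conditioned solutions persist under perturbations of size $\delta=2^{-\poly}$, so the bad set can be thickened by $\delta$. C\'ordoba's maximal inequality then loses only a factor $\log(1/\delta)$, which is polynomial.

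\subsection{Proof Overview for Theorems~\ref{thm:classes} and~\ref{thm:lower}}

On a ball of radius about $\sigma^{1/k}$, a smooth map is within $\sigma$ of its Taylor polynomial. We show that its expected number of zeros there is at most $C^n$ times that of a random polynomial map, which B\'ezout's theorem bounds by $(k-1)^n$.

For the lower bound, we match $K+1$ terminals to $K$ terminals by disjoint random tubes of radius about $\sigma^{1/k}$. All solutions lie at the unmatched terminal. An algorithm with few queries does not notice the removal of one random tube. After that removal there are two unmatched terminals, and it cannot tell which was the original one.

\subsection{Further Related Work}

For complex polynomial systems, homotopy methods have polynomial average and smoothed complexity~\cite{SS,BP,BC}. We take two ideas from that literature: bounding the number of steps by a condition-weighted length~\cite{Shu}, and integrating over pairs of an instance and a solution~\cite{SS}. There the number of solutions is almost surely constant, and the analysis relies on unitary symmetry. We know of no earlier bound in terms of the number of solutions for general real smooth maps.

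The use of Taylor polynomials and B\'ezout's theorem to quantify Sard's theorem, and the resulting exponent $n/k$, are due to Yomdin~\cite{Yom,YC}. He also proposed applying such estimates in numerical analysis~\cite{Yom2}. What Lemma~\ref{lem:smooth} adds is a Gaussian comparison that keeps the base of the exponential independent of $n$. An algorithm that knows $k$ and can query higher derivatives reaches the exponent of Corollary~\ref{cor:worst} simply by tabulating Taylor polynomials. Our result is that one first-order method does so for all $k$.

Embedding paths as tubes goes back to Hirsch, Papadimitriou and Vavasis~\cite{HPV}, whose bound is for deterministic algorithms in the $\ell_\infty$ norm. Chen and Teng~\cite{CT} proved the randomized bound $(m/C^n)^{n-1}$ on the grid $[m]^n$, which requires an exponentially fine grid. Rubinstein~\cite{Rub} treated Lipschitz maps at constant Euclidean accuracy. Bernasconi et al.~\cite{BCCH} proved an exponential bound for smooth maps of the cube at constant accuracy, with Jacobian queries. Our tube-removal argument follows the idea of the critical block sensitivity bound of G\"o\"os and Rubinstein~\cite{GR}.

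Higher-order oracle complexity has recently been studied for monotone variational inequalities~\cite{ZWZ} and for nonexpansive maps~\cite{JR}. Affine variational inequalities on the ball, the case $d=0$ of Theorem~\ref{thm:classes}(c), have a dedicated algorithm~\cite{APY}.

\paragraph{Organization.} Section~\ref{sec:alg} gives the algorithm and its deterministic analysis. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:count} proves Theorem~\ref{thm:classes} and Corollary~\ref{cor:worst}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{The Path-Following Algorithm}\label{sec:alg}

\subsection{Notation and Algorithm}

In this section $F$ is fixed. For $z=(x,\lambda)\in\B^+\times\R$, put
\[
H(z)=F(x)-\lambda x,\qquad M=J_F(x)-\lambda I,\qquad J_H(z)=[\,M\ \ {-x}\,].
\]
The Jacobian $J_H$ is $(L+2)$-Lipschitz. We write $s_1\ge\dots\ge s_n$ for singular values, and define
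\[
r(z)=\frac1{10}\min\Bigl\{\tau,\frac{s_n(J_H(z))}{L+2}\Bigr\},\qquad g(z)=\min\{\lambda,\,1-\|x\|\}.
\]
The step radius $r$ is $\frac1{10}$-Lipschitz, and the stopping function $g$ is $1$-Lipschitz. A zero of $H$ with $g=0$ gives an exact solution.

Let $a=\|F(0)\|+\|J_F(0)\|+2L$, so that $\|J_F\|\le a$ and $\|F\|\le2a$ on $\B^+$. Put $\Lambda=10^4a/\tau$ and $z_0=(0,\Lambda)$.

Where $J_H$ has full rank, let $v(z)$ be a unit vector in its kernel. Set $v(z_0)=(0,-1)$, and elsewhere choose the sign so that $\det\binom{J_H(z)}{v(z)^\top}$ has the same sign as at $z_0$. Then $v$ is continuous. It orients the curve $Z$ consisting of the zeros of $H$ at which $J_H$ has full rank.

\begin{algorithm}[h]
\caption{Predictor--corrector with adaptive steps}\label{alg}
\begin{algorithmic}[1]
\State $z_0\gets(0,\Lambda)$, $i\gets0$
\While{$g(z_i)>-\tau/100$}
\State $A\gets$ the Moore--Penrose inverse of $J_H(z_i)$
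\State $y\gets z_i+\frac12r(z_i)v(z_i)$ \Comment{Predictor}
\State repeat three times: $y\gets y-AH(y)$ \Comment{Corrector}
\State $z_{i+1}\gets y$, $i\gets i+1$
\EndWhile
\State locate a point $(x,\lambda)$ near $\{g=0\}$ by bisection along the traced curve (Lemma~\ref{lem:steps})
\State \Return $\Pi x$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Analysis}

\begin{lemma}[One Step]\label{lem:local}
Let $g(z)>-\tau/100$, $r=r(z)>0$ and $v=v(z)$. Suppose that $H$ has a zero $\zeta$ within $r/100$ of $z$. Then for each $|u|\le r/2$ there is exactly one zero $y(u)\in\B(z,r)$ with $\langle v,y(u)-z\rangle=u$. The curve $y$ is a positively oriented $C^1$ arc of $Z$, with $1\le\|y'\|\le10/9$. Starting from $z+uv$, $j$ corrector iterations stay in $\B(z,r)$ and end within $2r\cdot10^{-j}$ of $y(u)$.
\end{lemma}

\begin{proof}
The ball $\B(z,r)$ lies in $\{\|x\|\le1+\tau/2,\ \lambda\ge-\tau\}$. Let $A$ be the Moore--Penrose inverse of $J_H(z)$. It is injective with range $v^\perp$. Define
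\[
\Theta(y)=AH(y)+\langle v,y-z\rangle v .
\]
Then $\Theta(y)=uv$ if and only if $H(y)=0$ and $\langle v,y-z\rangle=u$. Also $J_\Theta(z)=I$, so $\|J_\Theta-I\|\le\|A\|(L+2)r\le1/10$ on the ball. Projecting $\Theta(z)-\Theta(\zeta)$ onto $v^\perp$ gives $\|\Theta(z)\|\le1.1\|z-\zeta\|\le r/90$.

Hence $y\mapsto y-\Theta(y)+uv$ is a $\frac1{10}$-contraction that maps the ball into its interior. Its unique fixed point is $y(u)$. It preserves the hyperplane $\langle v,y-z\rangle=u$ and coincides there with the corrector. This proves the last claim.

By the inverse function theorem, $y'=J_\Theta^{-1}v$, so $\|y'\|\le10/9$. Also $\langle y',v\rangle=1$. Since $J_\Theta$ is invertible throughout the ball, $J_H$ has full rank there and $\langle v(\cdot),v\rangle$ never vanishes. By continuity it is positive. So $y'(u)$ is a positive multiple of $v(y(u))$.
\end{proof}

For $\Lambda'>0$, let $\Omega(\Lambda')=\B(0,1+\tau/2)\times[-\tau,\Lambda']$. We write $|dz|$ for arc length.

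\begin{lemma}[Number of Steps]\label{lem:steps}
Any output of Algorithm~\ref{alg} is an $\eps$-solution, and
\[
T\le C\int_{Z\cap\Omega(\Lambda)}\frac{|dz|}{r(z)}+C\log^2(\Lambda/\eps).
\]
\end{lemma}

\begin{proof}
\emph{The loop.} Write $r_i=r(z_i)$. We show by induction that $r_i>0$ and that there is a zero $\zeta_i$ within $r_i/100$ of $z_i$. We have $r_0=\tau/10$. The contraction $F/\Lambda$ has a fixed point $x_0$ of norm at most $2a/\Lambda\le r_0/100$, and we take $\zeta_0=(x_0,\Lambda)$. Given $\zeta_i$, let $y_i$ be the arc of Lemma~\ref{lem:local}, and put $\zeta_{i+1}=y_i(r_i/2)$. Then $r_{i+1}\ge0.9r_i$ and $\|z_{i+1}-\zeta_{i+1}\|\le r_i/500\le r_{i+1}/100$.

We have $\zeta_i=y_i(u_i)$ with $|u_i|\le r_i/100$. So the arc from $\zeta_i$ to $\zeta_{i+1}$ has length at least $0.49r_i$, and $r\le1.1r_i$ on it. The integral of $1/r$ over this arc is at least $1/3$.

The arcs join into a positively oriented path in $Z$. In the connected region $\lambda>a$, the matrix $M$ is invertible. The last coordinate of $v$ is therefore nonzero there, and hence negative. So the path stays below the level $\Lambda$ after leaving $\zeta_0$, and lies in $\Omega(\Lambda)$. A positively oriented path in a one-dimensional manifold can repeat a point only after returning to its start. Thus the arcs do not overlap, and the number $m$ of iterations is at most three times the integral in the statement.

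\emph{Bisection.} At the end of the loop, $g(\zeta_0)>1/2$ and $g(\zeta_m)<0$. Let $\eta=\eps/\Lambda$. To test a point $y_i(u)$, compute it to accuracy $\eta$ with $O(\log(1/\eta))$ corrector iterations. Stop if $|g|\le3\eta$ at the computed point. Otherwise we know the sign of $g(y_i(u))$, and $|g(y_i(u))|>2\eta$.

Binary search over the stored iterates either stops or finds $i$ with $g(\zeta_i)>2\eta$ and $g(\zeta_{i+1})<0$. The approximation of $\zeta_i$ gives $u\in[-r_i/2,r_i/2]$ within $\eta$ of $u_i$, and then $g(y_i(u))>0$. Now bisect $[u,r_i/2]$. The test stops once the interval is shorter than $\eta$, if not earlier. The total cost is
\[
O\bigl((\log(m+1)+\log(1/\eta))\log(1/\eta)\bigr)=O\bigl(m+\log^2(1/\eta)\bigr).
\]

The final point $(x,\lambda)$ is within $\eta$ of a zero $(\bar x,\bar\lambda)$ with $|g|\le4\eta$. Either $|\bar\lambda|\le4\eta$, or $\bar\lambda>0$ and $|1-\|\bar x\||\le4\eta$. In both cases
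\[
\gap_F(\bar x)=|\bar\lambda|\|\bar x\|-\bar\lambda\|\bar x\|^2\le12a\eta .
\]
The formula for $\gap_F$ is $5a$-Lipschitz on $\B^+$, and $\|\Pi x-\bar x\|\le5\eta$. So $\gap_F(\Pi x)\le37a\eta\le\eps$.
\end{proof}

\section{Smoothed Analysis: Polynomial Cost per Solution}\label{sec:main}

Write $\omega=(D,e)$, and let $\varphi$ be its Gaussian density. Let $Q(R)=\{\|\omega\|_\infty\le R\}$ and $\ell=1/\Gamma$. Since $\Gamma\ge8n/p\ge16$, we have the following three facts.
\begin{itemize}
\item By Chebyshev's inequality, $\Pr[\omega\notin Q(\Gamma)]\le p/2$.
\item On $Q(2\Gamma)$ we have $\Lambda\le\bar\Lambda$, for a fixed $\bar\Lambda=\Gamma^C$. Put $\Omega=\Omega(\bar\Lambda)$. Then $\|J_H\|\le\Gamma^C$ on $Q(2\Gamma)\times\Omega$.
\item Within $Q(3\Gamma)$, changing two coordinates by $O(\ell)$ changes $\varphi$ by at most a constant factor.
\end{itemize}
By Lemma~\ref{lem:steps}, it suffices to bound $W=\int_{Z\cap\Omega}|dz|/r(z)$.

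\subsection{From Steps to Minors}

For each $D$ and $z\in\Omega$, there is exactly one $e=e(D,z)$ with $H(z)=0$. On the set of pairs $(\omega,z)$ with $z\in\Omega$ and $H(z)=0$, define the measure
\[
d\mu=(\sqrt n/\sigma)^n\,\varphi(D,e(D,z))\,dD\,dz .
\]
Its total mass is at most $(\sqrt n/\sigma)^n\Vol(\Omega)\le\Gamma^{Cn}$.

For fixed $D$, apply the coarea formula to $z\mapsto e(D,z)$ and the area formula to $x\mapsto e(D,x,\lambda)$. Integrating over $D$ gives, for all measurable $f\ge0$,
\begin{align}
\E\int_{Z\cap\Omega}f(\omega,z)\,|dz|&=\int f\,\prod_{j=1}^n s_j(J_H)\,d\mu,\label{eq:coarea}\\
\E\int_{-\tau}^{\bar\Lambda}\ \sum_{x:\ (x,\lambda)\in\Omega,\ H(x,\lambda)=0}f(\omega,x,\lambda)\,d\lambda&=\int f\,|\det M|\,d\mu.\label{eq:area}
\end{align}

\begin{lemma}\label{lem:minors}
For every event $\mathcal G\subseteq Q(\Gamma)$,
\[
\E[W\mathbf 1_{\mathcal G}]\le\Gamma^C\max_f\int\mathbf 1_{\mathcal G}|f|\,d\mu,
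\]
where $f$ ranges over the minors of $M$ of orders $n-1$ and $n-2$. A minor of order zero equals $1$.
\end{lemma}

\begin{proof}
Use \eqref{eq:coarea} and $s_n(J_H)/r\le\Gamma^C$. The remaining product $s_1\cdots s_{n-1}$ is the operator norm of the matrix of minors of $J_H$ of order $n-1$. It is at most the sum of their absolute values. Each such minor is either a minor of $M$ or contains the column $-x$. In the second case, expand along that column.
\end{proof}

\subsection{From Minors to Solutions}

An \emph{$(i,j)$-segment at $\omega$} consists of the points obtained from $\omega$ by adding $t$ to $D_{ij}$ and subtracting $st$ from $e_i$, for $|t|\le\ell$. Here $s\in[-2,2]$ is the slope of the segment.

\begin{lemma}\label{lem:shear}
Let $\cA'\subseteq Q(2\Gamma)$ and $\cA$ be events. Suppose that every $(i,j)$-segment at every point of $\cA'$ has at least half of its length in $\cA$. Let $f$ be a minor of $M$ that uses row $i$ and column $j$, and let $f'$ be obtained from it by deleting them. Then
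\[
\int\mathbf 1_{\cA'}|f'|\,d\mu\le\Gamma^C\int\mathbf 1_{\cA}|f|\,d\mu .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_t$ act on a pair $(\omega,z)$ by adding $t$ to $D_{ij}$, subtracting $(\tau/\sigma)x_jt$ from $e_i$, and keeping $z$. It preserves the equation $H(z)=0$, and it is a translation in the coordinates $(D,z)$. For $|t|\le\ell$ and $\omega\in\cA'$, it changes the density of $\mu$ by at most a constant factor.

We have $f\circ\Sigma_t=f\pm t\tau f'/\sqrt n$. The absolute value of an affine function of slope $b$ has integral at least $|b|\ell^2/4$ over any set of measure at least $\ell$. Since $|(\tau/\sigma)x_j|\le2$, the hypothesis gives, for $\omega\in\cA'$,
\[
\frac{\tau\ell^2}{4\sqrt n}\,|f'|\le\int_{-\ell}^{\ell}(\mathbf 1_{\cA}|f|)\circ\Sigma_t\,dt .
\]
Integrate against $\mathbf 1_{\cA'}\,d\mu$, and change variables by $\Sigma_t$ for each $t$.
\end{proof}

\subsection{Discarding Rare Instances}

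For a set $X$ of perturbations, let $X^\delta$ be its open $\delta$-neighborhood in $\ell_\infty$. For open $X$, let $\cM_{ij}X$ be the set of $\omega$ at which \emph{some} $(i,j)$-segment has more than half of its length in $X$. This set is open by Fatou's lemma. Translating segments shows that
\begin{equation}\label{eq:translate}
(\cM_{ij}X)^\delta\subseteq\cM_{ij}(X^\delta).
\end{equation}
The next lemma is a Gaussian form of C\'ordoba's inequality~\cite{Cor}. We include the standard argument.

\begin{lemma}\label{lem:kakeya}
If $X\subseteq Q(2\Gamma)$ is open and $0<\delta\le\ell$, then $\Pr[\cM_{ij}X]\le C\log(1/\delta)\Pr[X^\delta]$.
\end{lemma}

\begin{proof}
Fix all coordinates except $(D_{ij},e_i)$. Rescale this plane by $1/\ell$, and put $\eta=\delta/\ell\le1$. For a function $f\ge0$ on the plane, let $f^*(\alpha,b)$ be the supremum over $|s|\le2$ of the average of $f$ on
\[
R(\alpha,b,s)=\{(\alpha+t,\ b-st+u):|t|\le1,\ |u|<\eta\}.
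\]
We claim that $\|f^*\|_2^2\le C\log(2/\eta)\|f\|_2^2$.

Fix $\alpha$ and a measurable choice of slopes $s(b)$. Let $Uf(b)$ be the average of $f$ on $R_b=R(\alpha,b,s(b))$. The kernel of $UU^*$ is $|R_b\cap R_{b'}|/(4\eta)^2$. If the two sets meet, then $|b-b'|\le|s(b)-s(b')|+2\eta\le6$, and
\[
|R_b\cap R_{b'}|\le2\eta\min\Bigl\{2,\frac{4\eta}{|s(b)-s(b')|}\Bigr\}\le\frac{C\eta^2}{\eta+|b-b'|}.
\]
Schur's test gives $\|U\|^2\le C\log(2/\eta)$. The operator $U$ reads $f$ only on the vertical strip of width $2$ centered at $\alpha$. Taking the supremum over the slopes and integrating over $\alpha$ proves the claim.

Now tile the plane by unit squares. For a square $\mathcal S$, let $\mathcal S'$ be the concentric square of side $7$, and let $f$ be the indicator of $X^\delta\cap\mathcal S'$. Then $f^*>1/2$ on $\mathcal S\cap\cM_{ij}X$. So
\[
|\mathcal S\cap\cM_{ij}X|\le C\log(1/\delta)\,|\mathcal S'\cap X^\delta| .
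\]
If the left side is nonzero, then $\varphi$ is constant on $\mathcal S'$ up to a universal factor. The squares $\mathcal S'$ have bounded overlap. Summing over the squares and integrating over the other coordinates finishes the proof.
\end{proof}

To use this lemma, we need a version of the solution count that survives thickening. For $0<\theta\le1$, define $\cN_\theta(\omega)$ in the same way as $\cN(\omega)$, but count only the zeros in $\Omega$ with $s_n(M)\ge\theta$.

\begin{lemma}\label{lem:stable}
Let $\delta=\theta^2\tau/(16L\sqrt n)$. If $\|\omega'-\omega\|_\infty\le3\delta$, then $\cN(\omega')\ge\cN_\theta(\omega)$.
\end{lemma}

\begin{proof}
Fix $\lambda$, and put $\varrho=\theta\tau/(4L)$. Let $x$ be a zero counted for $\omega$, with matrix $M$. On $\B(x,2\varrho)\subseteq\B^+$, the Jacobian of $H(\cdot,\lambda)$ is within $\theta/8$ of $M$. So $x$ is the only zero there. Hence the balls of radius $\varrho$ around the counted zeros are disjoint.

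Passing to $\omega'$ changes $J_F$ by at most $\sqrt n\delta\le\theta/4$, and changes $F$ by at most $2\sqrt n\delta=\theta\varrho/2$. So $y\mapsto y-M^{-1}H_{\omega'}(y,\lambda)$ maps $\B(x,\varrho)$ into itself, with derivative of norm at most $1/2$. Its fixed point is a nonsingular zero for $\omega'$ in the interior of $\B^+$.
\end{proof}

\subsection{Final Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $Q(2\Gamma)\times\Omega$ we have $|\det M|\le\Gamma^{Cn}s_n(M)$, and $\mu$ has mass at most $\Gamma^{Cn}$. So we can fix $\theta=\Gamma^{-Cn}$ such that the pairs with $\omega\in Q(2\Gamma)$ and $s_n(M)<\theta$ contribute at most $1$ to $\int|\det M|\,d\mu$. Take $\delta$ from Lemma~\ref{lem:stable}. Then $\delta\le\ell$ and $\log(1/\delta)\le Cn\log\Gamma$. Define
\[
Y=\{\omega\in Q(\Gamma+2):\cN_\theta(\omega)>N\},\qquad X=Y^\delta,
\]
\[
\mathcal G=Q(\Gamma)\setminus\Bigl(\bigcup_{i,j}\cM_{ij}X\ \cup\bigcup_{i,j,i',j'}\cM_{i'j'}\cM_{ij}X\Bigr).
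\]

\emph{The event $\mathcal G$ is likely.} By Lemma~\ref{lem:stable}, $X^{2\delta}\subseteq\{\cN>N\}$. Lemma~\ref{lem:kakeya} therefore bounds $\Pr[\cM_{ij}X]$ by $C\log(1/\delta)\Pr[\cN>N]$. Applying it twice, together with \eqref{eq:translate}, gives
\[
\Pr[\cM_{i'j'}\cM_{ij}X]\le C\log(1/\delta)\Pr[\cM_{ij}(X^\delta)]\le C\log^2(1/\delta)\Pr[\cN>N].
\]
All the sets involved lie in $Q(2\Gamma)$. A union bound yields
\begin{equation}\label{eq:good}
\Pr[\mathcal G^c]\le p/2+Cn^6(\log\Gamma)^2\Pr[\cN>N].
\end{equation}

\emph{The cost on $\mathcal G$ is small.} Fix $i\ne i'$ and $j\ne j'$, and let
\[
\cA_0=Q(\Gamma+2)\setminus X,\quad \cA_1=Q(\Gamma+1)\setminus\cM_{ij}X,\quad \cA_2=Q(\Gamma)\setminus\cM_{i'j'}\cM_{ij}X .
\]
On $\cA_0$ we have $\cN_\theta\le N$. By \eqref{eq:area} and the choice of $\theta$,
\[
\int\mathbf 1_{\cA_0}|\det M|\,d\mu\le(1+\bar\Lambda^2)N+1\le\Gamma^CN .
\]
Every $(i,j)$-segment at a point of $\cA_1$ has at least half of its length in $\cA_0$. Every $(i',j')$-segment at a point of $\cA_2$ has at least half of its length in $\cA_1$. Let $f_1$ be the minor of $M$ without row $i$ and column $j$, and let $f_2$ also omit row $i'$ and column $j'$. Two applications of Lemma~\ref{lem:shear} give
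\[
\int\mathbf 1_{\cA_1}|f_1|\,d\mu\le\Gamma^CN,\qquad\int\mathbf 1_{\cA_2}|f_2|\,d\mu\le\Gamma^CN .
\]
Since $\mathcal G\subseteq\cA_1\cap\cA_2$ for every choice of indices, Lemma~\ref{lem:minors} gives $\E[W\mathbf 1_{\mathcal G}]\le\Gamma^CN$.

By Markov's inequality and $2/p\le\Gamma$, after enlarging $C$ we have $\Pr[\mathcal G\text{ and }W>\Gamma^CN]\le p/2$. Together with \eqref{eq:good} and Lemma~\ref{lem:steps}, this proves the first assertion.

For the second, apply the first with $p/2$ in place of $p$ and with $N=\Gamma^{C}(1+\E\cN)$, for a large $C$. Bound $\Pr[\cN>N]$ by Markov's inequality.
\end{proof}

\section{Counting Solutions}\label{sec:count}

By Theorem~\ref{thm:main}, it suffices to bound $\E N_\lambda$ uniformly over $\lambda\ge-\tau$. Fix $\lambda$ and condition on $D$. Put
\[
\Phi(x)=\lambda x-F_0(x)-\tau Dx/\sqrt n,
\]
and let $\gamma_\sigma$ be the density of $\sigma e/\sqrt n$. The area formula gives
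\begin{equation}\label{eq:KR}
\E[N_\lambda\mid D]=\int_{\B^+}|\det J_\Phi(x)|\,\gamma_\sigma(\Phi(x))\,dx .
\end{equation}
We will use the standard bounds $\E\|D\|\le2\sqrt n$ and $(\E\|D\|^n)^{1/n}\le C\sqrt n$.

\subsection{Smooth Maps}

\begin{lemma}\label{lem:det}
Let $A$ be a fixed $n\times n$ matrix, and let $\eta>0$. Let $G$ have independent centered Gaussian rows, each with covariance at least $I/2$. Then
\[
\E|\det(A+\eta G/\sqrt n)|\ge c^n\prod_{j=1}^n(s_j(A)+\eta).
\]
\end{lemma}

\begin{proof}
The determinant is linear in each row. By Jensen's inequality, removing an independent summand with independent centered rows cannot increase the expectation. So we may assume that $G$ has independent $N(0,1/2)$ entries. By rotation invariance, we may then assume that $A$ is diagonal.

Let $\mathcal I=\{j:s_j(A)\le\eta\}$ and $m=|\mathcal I|$. In the same way, remove the entries of $G$ outside $\mathcal I\times\mathcal I$. What remains is $\prod_{j\notin\mathcal I}s_j(A)$ times the expected absolute determinant of the $\mathcal I\times\mathcal I$ block.

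Reveal the rows of this block in order. The distance from row $i$ to the span of the earlier rows has conditional expectation at least $c\eta\sqrt{(m-i+1)/n}$. This is because shifting a centered Gaussian vector cannot decrease its expected norm. So the block contributes at least $(c\eta)^m\sqrt{m!/n^m}$. Finally, $n^m/m!\le\exp(n)$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $F_0$ is $(k,S)$-smooth, then $\E N_\lambda\le\bigl(Ck(1+(S/\sigma)^{1/k})\bigr)^n$.
\end{lemma}

\begin{proof}
Let $h=\frac12\min\{1,(\sigma/S)^{1/k}\}$. Cover $\B^+$ by at most $(3/h)^n$ sets $U=\B^+\cap\B(x_0,h)$ with $x_0\in\B^+$. We show that each contributes at most $(Ck)^n$ to \eqref{eq:KR}.

The map $\Phi$ is also $(k,S)$-smooth. Its Taylor polynomial $P$ of degree $k-1$ at $x_0$ satisfies, on $U$,
\[
\|\Phi-P\|\le Sh^k\le\sigma,\qquad\|J_\Phi-J_P\|\le kSh^{k-1}\le\sigma/h .
\]
Let $G$ and $e'$ be an independent standard Gaussian matrix and vector. Write $u=(x-x_0)/h$, and define
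\[
\widetilde P(x)=P(x)+\sigma(Gu+2e')/\sqrt n .
\]
By B\'ezout's theorem, $\widetilde P$ has at most $(k-1)^n$ nonsingular zeros. Apply the area formula for fixed $G$, then average over $G$. With $\sigma'=\sigma\sqrt{4+\|u\|^2}$, this gives
\begin{equation}\label{eq:bezout}
\int_U\gamma_{\sigma'}(P(x))\ \E\bigl[|\det J_{\widetilde P}(x)|\ \big|\ \widetilde P(x)=0\bigr]\,dx\le(k-1)^n .
\end{equation}

We compare the integrands of \eqref{eq:KR} and \eqref{eq:bezout} at a point $x\in U$. Put $y=\|\Phi(x)\|/\sigma$, so that $\|P(x)\|\le\sigma(y+1)$. Given $\widetilde P(x)=0$, the rows of $G$ are independent Gaussians with covariance $I-uu^\top/(4+\|u\|^2)\succeq I/2$. The conditional mean of $J_{\widetilde P}(x)=J_P(x)+\sigma G/(h\sqrt n)$ is
\[
A=J_P(x)-\frac{P(x)u^\top}{h(4+\|u\|^2)} .
\]
Thus $\|J_\Phi(x)-A\|\le(2+y)\sigma/h$. By Weyl's inequality and Lemma~\ref{lem:det},
\[
|\det J_\Phi(x)|\le(2+y)^n\prod_j\bigl(s_j(A)+\sigma/h\bigr)\le C^n(2+y)^n\,\E\bigl[|\det J_{\widetilde P}(x)|\ \big|\ \widetilde P(x)=0\bigr].
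\]
Since $4\sigma^2\le\sigma'^2\le5\sigma^2$, we also have
\[
\gamma_\sigma(\Phi(x))\le5^{n/2}\exp\Bigl(-\frac{ny^2}2+\frac{n(y+1)^2}8\Bigr)\gamma_{\sigma'}(P(x)).
\]
The function $(2+y)\exp(-y^2/2+(y+1)^2/8)$ is bounded for $y\ge0$. So the integrand of \eqref{eq:KR} is at most $C^n$ times that of \eqref{eq:bezout}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classes} and Corollary~\ref{cor:worst}}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
Part (a) follows from Lemma~\ref{lem:smooth}.

For (b), let $\kappa=\rho+\tau+\tau\|D\|/\sqrt n$, so that $\langle J_\Phi v,v\rangle\ge-\kappa\|v\|^2$ for all $v$. The map $\Psi(x)=\Phi(x)+2\kappa x$ is strongly monotone, hence injective. Expanding the square shows that $\|J_\Psi v\|\ge\|J_\Phi v\|$. So $|\det J_\Psi|\ge|\det J_\Phi|$, and for every $\varrho>0$,
\[
\int_{\|\Phi\|\le\varrho}|\det J_\Phi|\le\int_{\|\Psi\|\le\varrho+3\kappa}|\det J_\Psi|\le(\varrho+3\kappa)^n\Vol(\B).
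\]
The density $\gamma_\sigma$ is a mixture of uniform densities on balls $\B(0,\varrho)$. The random radius is independent of $D$, and $\E\varrho^{-n}=\gamma_\sigma(0)\Vol(\B)\le(C/\sigma)^n$. By \eqref{eq:KR} and Minkowski's inequality in $L^n$,
\[
\E N_\lambda\le\E(1+3\kappa/\varrho)^n\le(1+C(\rho+\tau)/\sigma)^n .
\]

For (c), let $U$ be the subspace, and let $b=L+\|D\|/\sqrt n$. If $\lambda>b$, there is at most one solution. Otherwise $\Phi$ is $2b$-Lipschitz. Condition also on the component of $e$ in $U^\perp$. The $U^\perp$-component of the equation $\Phi(x)=\sigma e/\sqrt n$ is affine, and almost surely defines an affine space of dimension $d$. This space meets $\B^+$ in $d$-dimensional volume at most $3^d$. Apply the area formula on it to the remaining $d$ equations. The conditional expectation of $N_\lambda$ is at most $3^d(2b)^d(\sqrt n/\sigma)^d$. Averaging over $D$ proves (c).
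\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Take $\sigma=\eps/200$, $\tau=\sigma/L$ and $F_0(x)=G(x/(1+\tau))-x$. This map is $(k,S)$-smooth and satisfies Assumption~\ref{asm} with $L+2$. Sample the perturbation, and run Algorithm~\ref{alg} with accuracy $\eps^2/4$.

By Markov's inequality, $\|F-F_0\|\le60\sigma$ on $\B$ with probability at least $0.95$. In that case $\|x+F(x)-G(x)\|\le61\sigma$ on $\B$. By \eqref{eq:fp}, the output satisfies $\|G(x)-x\|\le61\sigma+\eps/2\le\eps$. Theorem~\ref{thm:classes}(a), with $p=0.05$, bounds the time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Write $m=n-1$ and $x=(t,y)\in\R\times\R^m$. Let $h>0$ be smaller than a suitable universal constant. We construct a vector field at a convenient scale and shrink it at the end. Fix a smooth nondecreasing function $\xi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsection{Random Disjoint Tubes}

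Let $\Delta=459h(20/h)^{1/m}$. Since $m\ge2$ and $h$ is small, $2h<\Delta\le1$. Take a maximal $\Delta$-separated set $w_1,\dots,w_K$ in a unit ball of $\R^m$ whose center has norm $3$, and put $w_0=0$. Then
\begin{equation}\label{eq:K}
K\ge\Delta^{-m}\ge(c/h)^{n-2}.
\end{equation}
The \emph{left terminals} are $0,\dots,K$, and the \emph{right terminals} are $1,\dots,K$. The \emph{strand} from left terminal $i$ to right terminal $j$ through $q\in\B(0,4)\subset\R^m$ is the curve
\[
\beta(t)=w_i+\xi(t+1)(q-w_i)+\xi(t)(w_j-q).
\]
Its \emph{tube} is $\{|t|\le2,\ \|y-\beta(t)\|\le h\}$. A \emph{configuration} is a set of strands with pairwise disjoint tubes. In particular, it uses each terminal at most once.

\begin{lemma}\label{lem:insert}
Fix a configuration, an unused left terminal $i$ and an unused right terminal $j$. For $q$ uniform in $\B(0,4)$, the strand from $i$ to $j$ through $q$ can be added with probability at least $0.9$.
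\end{lemma}

\begin{proof}
There are no collisions for $|t|\ge1$, because $\Delta>2h$. For $-1\le t\le0$, put $s=\xi(t+1)$. The difference between the new strand and one that leaves $w'$ through $q'$ is
\[
(1-s)(w_i-w')+s(q-q'),
\]
which is $16$-Lipschitz in $s$. If the tubes meet, this vector has norm at most $18h$ for some $s\in\{h,2h,\dots\}\cap(0,1]$.

Fix such an $s$. Then $\|w_i-w'\|\le18h+16s\le34s$. No other terminal satisfies this if $34s<\Delta$. Otherwise, by a volume comparison, at most $(102s/\Delta)^m$ do. For each of them, the probability over $q$ that the norm is at most $18h$ is at most $(18h/(4s))^m$.

Sum over $s$, and treat $0\le t\le1$ in the same way. The collision probability is at most $(2/h)(459h/\Delta)^m=0.1$.
\end{proof}

\subsection{The Vector Field}

For a vector $v$ of any dimension, let $\alpha(v)=1-\xi(2\|v\|-1)$. This equals $1$ for $\|v\|\le1/2$ and $0$ for $\|v\|\ge1$. Let $\mathbf u=(1,0)\in\R\times\R^m$, and for $v\in\R^m$ define
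\[
\psi(v)=\bigl(2\alpha(2v),\ -\alpha(v)v\bigr).
\]
The map $\psi$ is supported in the unit ball, and
\begin{equation}\label{eq:profile}
\|\psi(v)-\mathbf u\|\ge1/4\quad\text{for all }v.
\end{equation}
Indeed, the first coordinate of $\psi(v)-\mathbf u$ is $\pm1$ unless $1/4\le\|v\|\le1/2$. In that range the remaining coordinates equal $-v$.

Given a configuration, define on $\{|t|<3,\ \|y\|<7\}$
\[
V_0=-\mathbf u+\sum_{\beta}\psi\Bigl(\frac{y-\beta(t)}h\Bigr)+\sum_{i}(1-\xi(t+2))\,\psi\Bigl(\frac{y-w_i}h\Bigr)+\sum_{j}\xi(t-1)\,\psi\Bigl(\frac{y-w_j}h\Bigr).
\]
The sums run over the strands, the unused left terminals and the unused right terminals, respectively. The \emph{cap} of an unused left terminal $i$ is $[-2,-1]\times\B(w_i,h)$. The cap of an unused right terminal $j$ is $[1,2]\times\B(w_j,h)$.

Outside $\{|t|\le2,\ \|y\|\le6\}$, define
\[
V_0=-\mathbf u+\sum_{j=1}^K\psi\Bigl(\frac{\alpha(x/20)\,y-w_j}h\Bigr)+\mathbf 1_{t<0}\,\psi(\kappa(t)y),\qquad\kappa(t)=1+(h^{-1}-1)\xi(t+4).
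\]
This part does not depend on the configuration. Geometrically, the sum returns each right terminal to the left terminal with the same index. The last term brings a tube from far away to terminal $0$.

The two formulas agree where both apply, because there $\alpha(x/20)=1$ and $\kappa(t)=1/h$. Each is smooth on its domain. Finally, set
\[
V(x)=\alpha(x/40)V_0(x)-(1-\alpha(x/40))\,x .
\]

\begin{lemma}\label{lem:field}
On $\B(0,200)$, the derivatives of $V$ of orders $0,\dots,k$ have norm at most $C_kh^{-k}$. Outside the caps, $\|V\|\ge c$. Removing a strand changes $V$ only inside the tube of that strand.
\end{lemma}

\begin{proof}
In each formula for $V_0$, the terms containing $\psi$ have disjoint supports. For the second formula, note that the sum is supported in $\|y\|\ge2-h$, and the last term in $\|y\|\le1$. The derivatives of $\alpha$ and $\psi$ are bounded independently of the dimension. The arguments of $\psi$ have derivatives of norm at most $C_k/h$. The chain rule gives the first claim. The third claim is immediate from the definition.

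By disjointness and \eqref{eq:profile}, $\|V_0\|\ge1/4$ outside the caps. This proves the second claim for $\|x\|\le20$. For $\|x\|\ge40$ we have $V=-x$.

On the shell $20\le\|x\|\le40$, we have $V_0=-\mathbf u+\mathbf 1_{t<0}\psi(y)$. If $y=0$, then $V_0$ is a positive multiple of $-x$, so $V\ne0$. If $y\ne0$ and $\alpha(x/40)<1$, then the $y$-component of $V$ is a negative multiple of $y$. If $\alpha(x/40)=1$, then $V=V_0\ne0$. So $V$ has no zero on the shell. There $\|V\|$ is a continuous function of $(t,\|y\|)$ that does not depend on $n$ or $h$. Compactness gives a universal lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Set $F_0(x)=c_kh^kV(100x)$. For small $c_k$, its derivatives of orders $0,\dots,k$ have norm at most $1/2$ on $\B(0,2)$. For $\|x\|\ge0.4$ it equals $-bx$, for a constant $0<b<1$. Hence $x+F_0(x)$ maps $\B$ into itself, and $\gap_{F_0}\ge0.6\|F_0\|$ on $\B$. From now on, caps and tubes are rescaled by $1/100$.

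By Markov's inequality, $\|F-F_0\|\le300\sigma$ on $\B$ with probability at least $0.99$. In that case $|\gap_F-\gap_{F_0}|\le600\sigma$ on $\B$. Choose $h=(C_k\sigma)^{1/k}$, with $C_k$ large enough that Lemma~\ref{lem:field} gives $\|F_0\|\ge2000\sigma$ outside the caps. This $h$ is small because $\sigma\le c_k$. On the event above, every $\sigma$-solution for $F$ lies in a cap. Every $\sigma$-approximate fixed point of $x+F_0(x)$ also lies in a cap.

\emph{The hard distribution.} Choose a uniformly random matching of the $K$ right terminals to distinct left terminals. Give each pair an independent uniform $q$, and condition on the tubes being disjoint. This event has positive probability by Lemma~\ref{lem:insert}. The resulting configuration $\mathcal S$ has a single cap, at its unused left terminal $i^*$.

Suppose that an algorithm as in the theorem makes at most $T$ queries. It outputs a point of this cap with probability at least $0.74$. Its coins and the perturbation are independent of $\mathcal S$, so we may fix both while keeping this probability. The algorithm is now deterministic, and we stop it after $T$ queries on every input.

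\emph{Removing a strand.} Let $\mathcal S'$ be $\mathcal S$ with a uniformly random strand removed. The tubes are closed and disjoint, so the queries made on $\mathcal S$ meet at most $T$ of them. With probability at least $1-T/K$, the two maps therefore agree in a neighborhood of every query. Hence, when run on $\mathcal S'$, the algorithm outputs a point of the cap of $i^*$ with probability at least $0.74-T/K$.

Now condition on $\mathcal S'$, which determines the output. It has two unused left terminals $i,i'$ and one unused right terminal $j$. Let $\pi_i,\pi_{i'}\in[0.9,1]$ be the probabilities in Lemma~\ref{lem:insert} for joining them to $j$. The law of $\mathcal S$ is a uniform law restricted to disjoint tubes. So the removed strand started at $i$ with conditional probability $\pi_i/(\pi_i+\pi_{i'})$.

Thus each of $i,i'$ equals $i^*$ with conditional probability at most $1/1.9<0.53$. Their caps are disjoint, so $0.74-T/K\le0.53$. This gives $T\ge K/5$, and \eqref{eq:K} completes the proof.
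\end{proof}

\end{document}
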